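# The Zero-Error Capacity of a Quantum Measurement Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is not known whether the Shannon capacity of a graph is computable. Meiburg proposed to compute it by relating it to the tensor product value of a quantum game, and conjectured that this value equals the commuting operator value. We show that once the sender may prepare quantum states, no such algorithm exists. Our channels are memoryless: they measure their input and output the classical result. They are specified exactly by algebraic numbers, and their dimension is part of the input. No algorithm approximates their zero-error capacity to within any constant number of bits, and no computable hierarchy of upper bounds converges to it. Thus the Shannon capacity of noncommutative graphs is uncomputable, which answers a question of Duan, Severini and Winter for unassisted classical communication. The case of ordinary graphs remains open.

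## 1 Introduction

Let $G$ be the graph that joins two input symbols of a channel when they can produce the same output. An error-free code of length $n$ is an independent set in the strong power $G^{\boxtimes n}$, and the best codes grow at the rate

$$\Theta(G)=\lim_{n\to\infty}\alpha(G^{\boxtimes n})^{1/n},$$

the Shannon capacity of $G$ [1]. Searching through codes gives lower bounds that converge to $\Theta(G)$. There are good upper bounds, such as those of Lovász [2] and Haemers [3], but no computable sequence of upper bounds is known to converge.

Meiburg [4] proposed a way to obtain one. He replaces codes by automata and then by quantum automata, arriving at a noncommutative polynomial optimization (NPO) problem. The sum-of-squares hierarchy converges to the commuting operator value of this problem, and he conjectures that this equals its tensor product value. For general games the two values differ, by $\mathsf{MIP}^*=\mathsf{RE}$ [5]. The proposal therefore needs zero-error coding to be too simple to contain the hard games.

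The same capacity is defined for quantum channels. Duan, Severini and Winter [6] describe it as the Shannon capacity of a *noncommutative graph*, and they raise the question of its decidability. A promise version of the single-use problem is $\mathsf{QMA}$-complete [7], and single-use problems with shared entanglement are undecidable [8, 9]. These results do not control the limit over many uses. Zero-error capacity is also uncomputable when transition probabilities are supplied only through approximations [10], since one cannot then tell which of them vanish. That obstruction disappears for exactly specified channels.

More is known when a vanishing error is allowed. Capacity is then uncomputable for channels with memory [11], for quantum information sent through memoryless channels [12], and for Gaussian networks [13]. The last paper also surveys related results, including one for the ordinary classical capacity of quantum channels. Such results do not supply codes with exactly zero error.

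In this paper we prove that the zero-error classical capacity of a memoryless quantum channel is uncomputable (Theorem 1). It is enough to consider channels that measure their input. For these channels the ordinary capacity has a single-letter formula [14] and is computable, so the difficulty comes from insisting on zero error.

Our reduction runs in the opposite direction to Meiburg's, from games to capacity. We begin with the permutation form of $\mathsf{MIP}^*=\mathsf{RE}$ proved by Bowen, Chapman, Lubotzky and Vidick [15, 16]. A winning family of permutations becomes a pattern of entangled pairs between channel uses. The main step (Theorem 4) is a converse: a state with few possible outcomes under each of a fixed list of measurements yields nearly winning permutations. We then combine the list into one memoryless channel.

## 2 Graph Capacity and Measurement Channels

**Definition 2.1 (Measurement channel).** A *measurement channel* $\mathcal M$ is a finite family of positive semidefinite matrices $M_y$ summing to the identity. On the input state $\psi$ it outputs $y$ with probability $\langle\psi|M_y|\psi\rangle$. The channel $\mathcal M^{\otimes n}$ has matrices $M_{y_1}\otimes\cdots\otimes M_{y_n}$.

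**Definition 2.2 (Capacity).** A *code* is a family of input states, no two of which have a possible output in common. Write $\alpha(\mathcal M)$ for the largest size of a code, and
$$\Theta(\mathcal M)=\lim_{n\to\infty}\alpha(\mathcal M^{\otimes n})^{1/n}.$$

The limit exists by Fekete's lemma, and $\log_2\Theta(\mathcal M)$ is the zero-error classical capacity of [6]. A codeword may be entangled across uses, but the sender shares no entanglement with the receiver. If all the $M_y$ are diagonal, the channel is classical and we recover $\Theta(G)$.

Throughout, $\omega=e^{2\pi i/3}$ and $\mathbb F=\mathbb F_3$.

**Theorem 1.** *There is an algorithm that takes a Turing machine and an integer $K\ge2$, and outputs a measurement channel $\mathcal M$ with entries in $\mathbb Q(\omega)$ and an integer $T\ge1$, such that:*

- *if the machine halts, then $\Theta(\mathcal M)\ge KT$;*
- *if the machine does not halt, then $\Theta(\mathcal M)\le T$.*

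The proof occupies Sections 3 to 5.

## 3 From Games to Permutations

### 3.1 Subgroup Tests

Fix a free group on $d\ge1$ generators. A *letter* is a generator or its inverse. An *action* on $[n]$ assigns a permutation $\pi_s$ to each generator $s$, and extends to words by $\pi_{ww'}=\pi_w\circ\pi_{w'}$.

**Definition 3.1 (Subgroup test).** A *subgroup test* consists of a finite set $W$ of reduced words and a family $\mathcal A$ of subsets of $W$. A point $v$ of an action *passes* if $\{w\in W:\pi_wv=v\}\in\mathcal A$.

**Theorem 2 ([15, Theorems 7.3–7.4], [16, Theorem 2.31]).** *From a Turing machine one can compute a subgroup test and a rational $g>0$ with the following property. If the machine halts, there is an action on a nonempty finite set in which every point passes. Otherwise, at least $gn$ points fail in every action on $[n]$, for every $n$.*

This consequence of [15, 16] is also stated in [12, Proposition 2]. In those papers a referee draws one of finitely many conditions at random. We impose them all at once, which preserves both conclusions.

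By enlarging $W$ and ignoring the new words in the acceptance condition, we may assume that $W$ contains the empty word $1$ and is closed under prefixes. Fix an integer $k\ge3$ that bounds the lengths of its words.

### 3.2 Labels and Wires

A channel of fixed size cannot name the points of an arbitrarily large action. We therefore give each point a bounded description of its surroundings. The colors and tags below follow the local tables of Xiao [12], as does the plan of letting the block length supply the points.

A *label* is a function $\lambda:W\to[2|W|]$ such that $\{w:\lambda(w)=\lambda(1)\}\in\mathcal A$. The label *claims* the words in this set. Think of $\lambda(w)$ as the color of the point reached by following $w$. A *labelling* assigns a label $\lambda_v$ to each $v\in[n]$.

Each point $v$ has $2d$ *ports* $(v,a)$, one for each letter $a$. A port is positive if $a$ is a generator, and negative otherwise. For a generator $s$, put $W_s=\{w\in W:ws\in W\}$, where the product is taken in the free group. A labelling gives each port a *tag*:

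$$\operatorname{tag}(v,s)=\big(s,(\lambda_v(ws))_{w\in W_s}\big),\qquad \operatorname{tag}(v,s^{-1})=\big(s,(\lambda_v(w))_{w\in W_s}\big).$$

An action partitions the ports into $dn$ *wires* $\{(v,s),(\pi_sv,s^{-1})\}$. A wire is *mismatched* if its two tags differ. A *false claim* is a pair $(v,w)$ such that $\lambda_v$ claims $w$ but $\pi_wv\ne v$.

**Theorem 3.** *If every point of an action passes, it has a labelling with no mismatched wires and no false claims. Conversely, if some labelling has at most $z$ mismatched wires and at most $z$ false claims, then at most $(k|W|+1)z$ points fail.*

*Proof.* Join $v$ to $\pi_wv$ whenever $w\in W$ and these points differ. This graph has maximum degree less than $2|W|$, so it has a proper coloring $\chi$ with $2|W|$ colors. The labels $\lambda_v(w)=\chi(\pi_wv)$ prove the first statement.

For the converse, suppose that $w,wa\in W$ and that the wire at $(v,a)$ is not mismatched. Whether $a$ is a generator or an inverse, comparing the tags gives $\lambda_v(wa)=\lambda_{\pi_av}(w)$. By induction on length, $\lambda_v(w)=\lambda_{\pi_wv}(1)$ for all but $|w|z$ points $v$.

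So all but $k|W|z$ points claim every word that fixes them. After discarding at most $z$ more points, the claimed words are exactly those that fix the point. Such a point passes. ∎

If there are no labels at all, the machine does not halt, and Theorem 1 holds with a one-output channel and $T=1$. From now on we assume that labels exist.

## 4 Quantizing the Permutations

### 4.1 The Measurements

Place $k$ qutrits at each port. A point together with its label and its $2dk$ qutrits is a *site*. With $n$ sites, put $m=dn$, so that there are $2m$ ports. A standard basis vector is indexed by

$$x=(x^1,\dots,x^k),\qquad x^t\in\mathbb F^{2m}.$$

We call $x^t$ the $t$-th *track*. Tracks are multiplied coordinatewise. Let $1_\tau\in\mathbb F^{2m}$ be the indicator of the ports with tag $\tau$, and let $\sigma_i=\pm1$ be the sign of port $i$. Define

$$Q(x)=\sum_{t=1}^k\sum_i\sigma_i(x_i^t)^2,\qquad \widehat\psi(\xi)=3^{-km}\sum_x\omega^{-\xi\cdot x}\psi(x).$$

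We use the following measurements, numbered $j=1,\dots,J$. Each has an integer *budget* $r_j$.

| Name | Outcome | Budget |
|---|---|---|
| Track, for $1\le t\le k$ | $x^t$ | $d$ |
| Sum, for $2\le t\le k$ | $x^1+x^t$ | $d$ |
| Product | $x^1+x^2x^3$ | $d$ |
| Tag, for each possible tag $\tau$ | $x^1+1_\tau x^2$ | $d$ |
| Word, for each $w\in W\setminus\{1\}$ of length $\ell$ | the values in (1) below | $\ell-1$ |
| Fourier | the result of measuring in the Fourier basis | $kd$ |
| Twisted Fourier | the same, after multiplying $\psi(x)$ by $\omega^{Q(x)}$ | $kd$ |

In the first five rows we measure $x$ in the standard basis and report only the indicated function of it. For $w=a_\ell\cdots a_1$, the Word measurement reports at each site $v$ the values

$$x^t(v,a_t^{-1})-x^{t+1}(v,a_{t+1})\quad(1\le t<\ell),\qquad f_w(v)\big(x^\ell(v,a_\ell^{-1})-x^1(v,a_1)\big),\tag{1}$$

where $f_w(v)$ is $1$ if $\lambda_v$ claims $w$, and $0$ otherwise.

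Every measurement in the list acts on each site separately, in a way that depends only on that site's label. Measurement $j$ produces a vector in some $\mathbb F^{o_j}$ at each site. For a labelling $\lambda$ and a unit vector $\psi$, let $\operatorname{Out}_j(\lambda,\psi)\subseteq\mathbb F^{o_jn}$ be the set of outcomes that have nonzero probability when all sites undergo measurement $j$.

**Theorem 4.** *From the Turing machine one can compute $\epsilon>0$, the reciprocal of an integer, such that:*

- *If the machine halts, there is an $n_0$ such that, for every multiple $n$ of $n_0$, some $\lambda$ and $\psi$ have each $\operatorname{Out}_j(\lambda,\psi)$ contained in a subspace of dimension at most $r_jn$.*
- *If the machine does not halt, then for all $n\ge1/\epsilon$ and all $\lambda$ and $\psi$, some $j$ has $|\operatorname{Out}_j(\lambda,\psi)|>3^{(r_j+\epsilon)n}$.*

One calculation serves both directions. Given an action, a *wire space* is a subspace $B\subseteq\mathbb F^{2m}$ spanned by $m$ vectors whose supports are the $m$ wires.

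As $x$ ranges over $B^k$, the vectors $y^t=(x^t(v,a_t))_v$ range independently over $\mathbb F^n$. Also $(x^t(v,a_t^{-1}))_v=P_ty^t$, where $P_t$ is a signed permutation matrix for $\pi_{a_t}$. The first part of (1) is thus $(P_ty^t-y^{t+1})_{t<\ell}$. This map is surjective, and its kernel is parametrized by $y^1$. Hence the rank of (1) on $B^k$ is

$$(\ell-1)n+\operatorname{rank}\big(\operatorname{diag}(f_w)(P_\ell\cdots P_1-I)\big).\tag{2}$$

### 4.2 Completeness

Suppose the machine halts. Take disjoint copies of an action in which every point passes, and label them as in Theorem 3. Let $B$ be the space of functions that are constant on each wire, and let $\psi$ be the uniform superposition over $B^k$. In other words, each wire carries $k$ maximally entangled pairs.

The space $B$ has dimension $dn$, is closed under multiplication, and contains every $1_\tau$. So the Track, Sum, Product and Tag outcomes all lie in $B$.

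There are no false claims and all signs in the $P_t$ are positive, so the second term of (2) vanishes. This handles the Word measurements.

The Fourier outcomes lie in $(B^k)^\perp$, which has dimension $kdn$. Each wire has one positive and one negative port, so $Q$ vanishes on $B^k$ and the twist leaves $\psi$ unchanged. This proves the first half of Theorem 4.

### 4.3 Soundness

We need three facts about vector spaces over $\mathbb F$. The first two are known.

**Theorem 5 (Balog–Szemerédi–Gowers; Gowers–Green–Manners–Tao).** *There is an absolute constant $C$ with the following property. Let $A,A'\subseteq\mathbb F^N$ have size at most $L$, and let $\Gamma\subseteq A\times A'$ have size at least $L^2/R$. Suppose that $a+a'$ takes at most $L$ values on $\Gamma$. Then there is a subspace of size at most $L$, one of whose cosets contains at least $L/(2R)^C$ elements of $A$.*

To obtain this form, apply the Balog–Szemerédi–Gowers theorem and the Plünnecke–Ruzsa inequality [17]. They give $A_0\subseteq A$ of size at least $L/(2R)^{O(1)}$ with $|A_0+A_0|\le(2R)^{O(1)}|A_0|$. The polynomial Freiman–Ruzsa theorem [18] then covers $A_0$ by $(2R)^{O(1)}$ cosets of a subspace of size at most $|A_0|$.

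**Theorem 6 (Cohen–Moshkovitz [19]; Adiprasito–Kazhdan–Ziegler [20]).** *There is an absolute constant $C$ with the following property. Suppose a bilinear map $\beta:U\times V\to Z$ of finite-dimensional spaces over $\mathbb F$ vanishes on at least a $3^{-r}$ fraction of its inputs. Then $\beta(U',V')\subseteq Z'$ for some subspaces $U',V'$ of codimension at most $Cr$ and some subspace $Z'$ of dimension at most $Cr$.*

This is the statement that the slice rank of a 3-tensor is at most a constant times its analytic rank.

The third fact is in the spirit of the Kneser theorem for codes of Mirandola and Zémor [21]. We prove it directly in Appendix A. Write $B*B$ for the span of all coordinatewise products of two vectors of $B$.

**Theorem 7.** *If $B\subseteq\mathbb F^N$ is a subspace with $\dim(B*B)\le\dim B+e$, then there is a subspace $\widetilde B$ of the same dimension, having a basis with disjoint supports, such that $\dim(B\cap\widetilde B)\ge\dim B-2e$.*

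Now let $\eta\ge1$, and suppose that

$$|\operatorname{Out}_j(\lambda,\psi)|\le3^{r_jn+\eta}\qquad\text{for every }j.\tag{3}$$

We will construct an action on $[n]$ in which only $O(\eta)$ points fail. All implied constants are independent of $n,\eta,\lambda,\psi$. They can be computed from the subgroup test, once integer values for the two absolute constants above are fixed.

Call two subspaces $B,B'$ *close* if their intersection has codimension $O(\eta)$ in each. Passing to a close subspace changes the rank of a bilinear form on $B$, or of a linear map on $B^k$, by $O(\eta)$.

#### 4.3.1 Finding a subspace

Put $L=3^{m+\eta}$. On the support of $\psi$, each track takes at most $L$ values, so the support has size at most $L^k$. The Fourier bound in (3) and Cauchy–Schwarz give

$$\|\widehat\psi\|_1\le3^{(km+\eta)/2},\qquad\text{and hence}\qquad|\psi(x)|^2\le3^{-km+\eta}\ \text{ for all }x.\tag{4}$$

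The set $S=\{x:|\psi(x)|^2\ge L^{-k}/2\}$ carries at least half of the squared norm. By (4),

$$|S|\ge3^{-O(\eta)}L^k.\tag{5}$$

We shrink $S$ in $k$ stages, preserving (5). To *prune* track $t$, delete all points whose value of $x^t$ occurs fewer than $|S|/(2L)$ times. At least half of $S$ survives. Each surviving value occurs at least $3^{-O(\eta)}L^{k-1}$ times, and so it occurs with at least $3^{-O(\eta)}L$ different values of any other given track.

First prune track 1. At least $3^{-O(\eta)}L^2$ pairs $(x^1,x^2)$ remain, and their sums take at most $L$ values. Theorem 5 gives a subspace $B$ with $|B|\le L$ and a coset $z^1+B$ containing at least $3^{-O(\eta)}L$ surviving values of $x^1$. In particular,

$$|\dim B-m|=O(\eta).$$

Keep only the points with $x^1\in z^1+B$. Because we pruned, (5) still holds.

Next, for $t=2,\dots,k$ in turn, prune track $t$. For each surviving value $y$ of $x^t$, the coset $z^1+y+B$ contains at least $3^{-O(\eta)}L$ values of $x^1+x^t$. There are at most $L$ such values in total. So the surviving $y$ lie in at most $3^{O(\eta)}$ cosets of $B$. Keep the points belonging to the most popular coset.

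We end with a set $S$ that satisfies (5) and lies in one coset $z+B^k$. Its density in that coset is at least $3^{-O(\eta)}$.

If a set has density $\beta$ in a coset of a subspace $U$, its image under a linear map $\Lambda$ has size at least $\beta|\Lambda(U)|$. Therefore, for each of the Tag and Word measurements,

$$\text{the outcome map has rank at most }r_jn+O(\eta)\text{ on }B^k.\tag{6}$$

#### 4.3.2 Making the supports disjoint

For $y\in\mathbb F^{2m}$, let $\rho(y)=\dim(B+yB)-\dim B$. This is the rank of the map $B\to\mathbb F^{2m}/B$ given by multiplication by $y$. Thus $\rho(y-y')\le\rho(y)+\rho(y')$.

Slice $S$ according to the value $y$ of $x^3$. By averaging, at least a $3^{-O(\eta)}$ fraction of the $y\in z^3+B$ have a slice of density at least $3^{-O(\eta)}$. On such a slice the Product outcome is the linear function $x^1+yx^2$, so (3) gives $\rho(y)=O(\eta)$.

Subtracting one fixed such $y$, we find that $\rho=O(\eta)$ on at least a $3^{-O(\eta)}$ fraction of $B$. Consequently

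$$\Pr_{y,y'\in B}[\,yy'\in B\,]=\mathbb E_{y\in B}\,3^{-\rho(y)}\ge3^{-O(\eta)}.$$

Apply Theorem 6 to multiplication $B\times B\to\mathbb F^{2m}/B$, and let $B'=U'\cap V'$. Then $B'$ has codimension $O(\eta)$ in $B$, and $\dim(B'*B')\le\dim B'+O(\eta)$. By Theorem 7, $B$ is close to a subspace $\widetilde B$ that has a basis with disjoint supports.

#### 4.3.3 Pairing positive ports with negative ports

So far these supports could have any sizes. The twisted measurement forces most of them to be pairs. To use it, we first find a stabilizer state that overlaps $\psi$. Additive combinatorics is used for a similar purpose in stabilizer testing [22].

Put $U=B^k$. For one representative $\xi$ of each coset of $U^\perp$, let

$$\phi_\xi=|U|^{-1/2}\sum_{x\in z+U}\omega^{\xi\cdot x}|x\rangle.$$

These form an orthonormal basis of the states supported on $z+U$, so

$$\sum_\xi|\langle\phi_\xi|\psi\rangle|^2\ge|S|L^{-k}/2\ge3^{-O(\eta)}.$$

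The transforms $\widehat\phi_\xi$ have disjoint supports $\xi+U^\perp$, on which their modulus is $|U^\perp|^{-1/2}$. By (4),

$$\sum_\xi|\langle\phi_\xi|\psi\rangle|\le|U^\perp|^{-1/2}\|\widehat\psi\|_1\le3^{O(\eta)}.$$

Dividing these two estimates, some $\phi=\phi_\xi$ has $|\langle\phi|\psi\rangle|\ge3^{-O(\eta)}$.

Let $R$ be the rank of $Q$ on $U$. A sum of $\omega^{Q(x)+\zeta\cdot x}$ over $z+U$ has modulus at most $|U|3^{-R/2}$. Indeed, after diagonalizing $Q$, each of its $R$ nondegenerate variables contributes a Gauss sum of modulus $\sqrt3$. So each Twisted Fourier outcome has probability at most $|U|3^{-2km-R}$ in the state $\phi$.

In that same basis, $\psi$ has at most $3^{km+\eta}$ nonzero coefficients. Cauchy–Schwarz gives

$$3^{-O(\eta)}\le|\langle\phi|\psi\rangle|^2\le3^{km+\eta}\,|U|\,3^{-2km-R}\le3^{O(\eta)-R}.$$

Thus $R=O(\eta)$. The bilinear form $\sum_i\sigma_iy_iy'_i$ therefore has rank $O(\eta)$ on $B$, and also on $\widetilde B$.

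This form is diagonal in the basis of $\widetilde B$ with disjoint supports. Every nonzero element of $\mathbb F$ has square $1$, so each diagonal entry is the sum of the signs $\sigma_i$ over a support. All but $O(\eta)$ of these sums must vanish modulo 3. A support whose sum vanishes either consists of one positive and one negative port, or has at least three ports.

Suppose there are $a$ supports of the first kind and $a'$ of the second. Then

$$a+a'\ge m-O(\eta),\qquad 2a+3a'\le2m.$$

Hence $a'=O(\eta)$ and $a\ge m-O(\eta)$. The span $B_2$ of the $a$ basis vectors of the first kind is close to $B$.

#### 4.3.4 Reading off the action

For a tag $\tau$, the difference $\dim(B_2+1_\tau B_2)-\dim B_2$ counts the pairs in which exactly one port has tag $\tau$. By (6) this number is $O(\eta)$. The number of possible tags depends only on the subgroup test, so all but $O(\eta)$ pairs have equal tags.

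A tag includes the name of its generator. Each remaining pair therefore has the form $\{(v,s),(v',s^{-1})\}$, and we set $\pi_sv=v'$. This defines partial injections, which we extend arbitrarily to permutations. The resulting action has $O(\eta)$ mismatched wires. Keeping the basis vectors on the old pairs and choosing any on the new wires gives a wire space close to $B$.

Apply (2) and (6) to this wire space. For each nonempty $w\in W$, the matrix

$$\operatorname{diag}(f_w)(P_\ell\cdots P_1-I)$$

has rank $O(\eta)$. Each false claim $(v,w)$ gives a row with exactly two nonzero entries, one of them in column $v$. A maximal independent subset of these rows must meet every column that any of them meets. So the number of false claims is at most twice the rank.

There are thus $O(\eta)$ false claims in all. By Theorem 3, at most $C_0\eta$ points fail, for a computable constant $C_0$.

Choose $\epsilon<g/C_0$ to be the reciprocal of an integer. If (3) held with $\eta=\epsilon n\ge1$, fewer than $gn$ points would fail. By Theorem 2 the machine would then halt. This completes the proof of Theorem 4. ∎

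## 5 Removing the Memory

Theorem 4 applies the same measurement to every site. A memoryless channel must choose its measurement afresh at each use, and it might then measure the two ends of a wire in different bases.

We fix this with a classical *checksum*. With well-chosen checksums, two codewords can be confused only if the channel makes nearly the same choice at every use. On the other hand, no choice of checksums helps much when the channel does make the same choice every time.

### 5.1 Checksums

The construction uses the modular polynomial method of Frankl and Wilson [23], with several primes as in the work of Alon [24] and Alon and Lubetzky [25].

Given $D$, Bertrand's postulate supplies primes

$$\sqrt D<p_1<\cdots<p_J\le2^J\lceil\sqrt D\rceil.$$

Call $h,h'\in\{0,1\}^D$ *$j$-related* if $p_j$ divides their Hamming distance. Two tuples of such strings are $j$-related if all corresponding entries are. A product of two of the primes exceeds $D$, so strings that are related for two different values of $j$ are equal.

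**Theorem 8.** *A list of elements of $(\{0,1\}^D)^q$, no two of which are $j$-related, has length at most $(D+1)^{p_jq}$.*

*Proof.* To a member $h$ of the list, associate the function

$$F_h(y)=\prod_{i=1}^q\big(1-\operatorname{dist}(y_i,h_i)^{p_j-1}\big)\pmod{p_j}.$$

It equals $1$ at $h$ and $0$ at the other members, so these functions are linearly independent. The $i$-th factor has degree less than $p_j$ in the $D$ bits of $y_i$. All the functions therefore lie in a space of dimension at most $(D+1)^{p_jq}$. ∎

**Theorem 9.** *Let $0<\delta<1$, $\Delta=\lceil5/\delta\rceil$ and $H=(\{0,1\}^D)^\Delta$. For every $n$ there are at least $2^{(D/2-1)n}$ words in $H^n$ with the following property. For any two of them, there is at most one $j$ for which they are $j$-related in $\delta n$ or more positions.*

*Proof.* At most $2^n2^{Dn/2}$ words in $(\{0,1\}^D)^n$ agree with a given word in more than $n/2$ positions. We can thus greedily choose at least $2^{(D/2-1)n}$ words, any two of which agree in at most $n/2$ positions.

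For each $i\in[n]$, choose a list of $\Delta$ independent uniform elements of $[n]$. Fix sets $I,Z\subseteq[n]$ with $|I|\ge\delta n$ and $|Z|\le3n/4$. The probability that all lists indexed by $I$ lie in $Z$ is at most $(3/4)^{5n}<4^{-n}$. By a union bound, we can fix the lists so that any $\delta n$ or more of them cover more than $3n/4$ positions.

Re-encode each chosen word by placing in position $i$ the $\Delta$ symbols named by list $i$. Suppose two encoded words were $j$-related in at least $\delta n$ positions, and also $j'$-related in at least $\delta n$ positions, with $j\ne j'$. The original words would be related in both ways, and hence equal, in more than $n/2$ positions. This is a contradiction. ∎

### 5.2 The Channel

Pad the outcomes in Theorem 4 with zeros so that $o_j-r_j$ is the same positive integer $c$ for every $j$. Set

$$o=\max_jo_j,\qquad\delta=\frac{\epsilon}{2oJ},\qquad\Delta=\lceil5/\delta\rceil.$$

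Let $b$ be a multiple of $2/\epsilon$, to be chosen last, and put $D=4cb$.

One use of $\mathcal M$ takes the qutrits of $b$ sites. It also takes registers holding their $b$ labels, a *shift* $u_j\in\mathbb F^{o_jb}$ for each $j$, and a checksum $h\in H$. It acts as follows.

1. Measure the labels, shifts and checksum in the standard basis.
2. Choose $j\in[J]$ uniformly. Apply measurement $j$ to the $b$ sites, obtaining $a\in\mathbb F^{o_jb}$.
3. Choose $h'\in H$ uniformly among the elements that are $j$-related to $h$.
4. Output $j$, the sum $a+u_j$, and the unordered set $\{h,h'\}$.

The shifts turn a small set of outcomes into a large code. A similar device relates capacity to minimum output entropy in [26].

All random choices have rational probabilities, and all measurement projectors have entries in $\mathbb Q(\omega)$. So $\mathcal M$ is a measurement channel over $\mathbb Q(\omega)$, and its matrices can be computed.

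### 5.3 Completeness

Suppose the machine halts, and let $n$ be a multiple of $n_0$. Take $\lambda$ and $\psi$ from Theorem 4 on $bn$ sites. Let $V_j$ be a subspace of dimension at most $r_jbn$ containing $\operatorname{Out}_j(\lambda,\psi)$. Every codeword will use this same $\lambda$ and $\psi$.

Let $E_j\subseteq\mathbb F^{o_jbn}$ consist of the vectors that agree with some element of $V_j$ outside at most $J\delta n$ channel uses. This set is symmetric, contains zero, and satisfies

$$|E_j|\le2^n\,3^{r_jbn}\,3^{obJ\delta n}=2^n\,3^{(r_j+\epsilon/2)bn}.$$

For each $j$, we can therefore greedily choose

$$N=\left\lceil2^{-n}3^{(c-\epsilon/2)bn}\right\rceil$$

shift words, no two of which differ by an element of $E_j$. Theorem 9 supplies at least $N$ checksum words, because $2^{D/2}=4^{cb}$. Give each of $N$ messages its own checksum word and, for each $j$, its own shift word.

Suppose two messages can produce the same output, with measurement choices $j_1,\dots,j_n$. At use $i$, both checksums belong to the reported set, so they are $j_i$-related. By Theorem 9, all choices but one occur fewer than $\delta n$ times. So there is a $j$ with $j_i=j$ outside at most $J\delta n$ uses.

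The joint distribution of outcomes at the uses with $j_i=j$ does not depend on the measurements made elsewhere. For both messages, these outcomes are thus restrictions of elements of $V_j$. Since the reported sums agree, the two $j$-th shift words differ by an element of $E_j$. This is a contradiction.

We have built a code of size $N$, and so

$$\Theta(\mathcal M)\ge\tfrac12\,3^{(c-\epsilon/2)b}.\tag{7}$$

### 5.4 Soundness

Suppose the machine does not halt, and take any code for $\mathcal M^{\otimes n}$. Replace each codeword by one of its normalized nonzero components with definite labels, shifts and checksums. Step 1 measures these registers, so this can only shrink its set of possible outputs.

By Theorem 4, each codeword has some $j$ with

$$|\operatorname{Out}_j(\lambda,\psi)|>3^{(r_j+\epsilon)bn}.$$

Let $N_j$ count the codewords for which a given $j$ has this property.

Suppose the translated sets $\operatorname{Out}_j(\lambda,\psi)+u_j$ of two codewords intersect. Their checksum words cannot be $j$-related. Otherwise the channel could choose $j$ at every use, and report the same sums and the same checksum sets for both.

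By Theorem 8, each vector of $\mathbb F^{o_jbn}$ lies in at most $(D+1)^{p_J\Delta n}$ of the translated sets. Counting incidences gives

$$N_j\,3^{(r_j+\epsilon)bn}\le(D+1)^{p_J\Delta n}\,3^{o_jbn}.$$

Sum the resulting bounds on $N_j$, take $n$-th roots, and let $n\to\infty$. We obtain

$$\Theta(\mathcal M)\le T:=(D+1)^{p_J\Delta}\,3^{(c-\epsilon)b}.\tag{8}$$

The ratio of the bounds in (7) and (8) is

$$\frac{3^{\epsilon b/2}}{2(D+1)^{p_J\Delta}}=3^{\epsilon b/2-O(\sqrt b\log b)},$$

since $c$, $J$ and $\Delta$ do not depend on $b$. Increase $b$ until this ratio is at least $K$. This proves Theorem 1. ∎

## 6 Commuting vs. Tensor Value

Theorem 1 rules out both halves of the natural plan for computing a capacity, namely bounding it from above and knowing when to stop searching from below.

**Theorem 10.** *Fix $F\ge1$. No algorithm can perform any one of the following tasks for all measurement channels $\mathcal M$ with entries in $\mathbb Q(\omega)$:*

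1. *output a rational number between $\Theta(\mathcal M)/F$ and $F\Theta(\mathcal M)$;*
2. *list rational upper bounds on $\Theta(\mathcal M)$ whose infimum is at most $F\Theta(\mathcal M)$;*
3. *output a block length $n$ with $\alpha(\mathcal M^{\otimes n})^{1/n}\ge\Theta(\mathcal M)/F$.*

*Proof.* Apply Theorem 1 with $K>F^2$.

In the first case, the machine halts exactly when the output exceeds $FT$.

In the second, the machine fails to halt exactly when a bound below $KT$ is eventually listed. Running the list alongside the machine would decide halting.

In the third, the machine halts exactly when $\alpha(\mathcal M^{\otimes n})>T^n$. This condition is decidable by Tarski's theorem, since the existence of a code of a given size is a system of real polynomial equations with algebraic coefficients. ∎

Now suppose we compute from each measurement channel an NPO problem, with algebraic coefficients and explicitly bounded variables, whose commuting operator value is at least $\Theta(\mathcal M)$. The sum-of-squares hierarchy [27] lists upper bounds converging to that value. By Theorem 10, the ratio of the commuting operator value to $\Theta(\mathcal M)$ must be unbounded. In particular, if the tensor product value equals $\Theta(\mathcal M)$, then the two values differ by arbitrarily large factors. The program of [4] therefore cannot extend to measurement channels.

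Our theorem concerns algorithms that take the channel as input. It does not exhibit a single channel whose capacity is an uncomputable real number. Nor does it decide the computability of $\Theta(G)$ for ordinary graphs, or the conjecture of [4] about them. The proof relies on the uncertainty principle (4), which forces a single codeword to spread over many strings. A classical sender can always use just one. Any proof that $\Theta(G)$ is computable must use some property of classical channels that fails for measurement channels.

## Appendix A. Subspaces with Few Products

*Proof of Theorem 7.* Regard the $N$ coordinates as linear forms on $B$. Choose $q=\dim B$ of them that form a basis of the dual space, and write each coordinate as a row vector $f\in\mathbb F^q$ in this basis.

Consider the matrix with a row for each coordinate $f$, a column for each pair $y,y'\in B$, and entries $f(y)f(y')$. Its columns span $B*B$, and its rows are the bilinear forms $f^{\mathsf T}f$. So the matrices $f^{\mathsf T}f$ span a space of dimension at most $q+e$. The chosen basis coordinates already give all diagonal matrices. Modulo diagonal matrices, the dimension is therefore at most $e$.

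Call a coordinate *wide* if its row vector has at least two nonzero entries. Let $f_1,\dots,f_r$ be a maximal independent set of wide coordinates, and put

$$\mathcal C=\Big\{c\in\mathbb F^r:\ \sum_{i=1}^rc_if_i^{\mathsf T}f_i\text{ is diagonal}\Big\}.$$

Then $\dim\mathcal C\ge r-e$. We claim that $\dim\mathcal C\le r/2$.

Since the $f_i$ are independent, the row space of $\sum_ic_if_i^{\mathsf T}f_i$ is

$$R_c=\operatorname{span}\{f_i:c_i\ne0\}.$$

For $c\in\mathcal C$, this is the row space of a diagonal matrix, so it is spanned by standard basis vectors. The same holds for any intersection of such spaces.

Suppose that the functional $c\mapsto c_i$ is nonzero on $\mathcal C$, and that no other functional $c\mapsto c_{i'}$ is a nonzero multiple of it. For each $i'\ne i$, some $c\in\mathcal C$ then has $c_i\ne0$ and $c_{i'}=0$. By independence,

$$\bigcap_{c\in\mathcal C,\ c_i\ne0}R_c=\operatorname{span}\{f_i\}.$$

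This line would be spanned by a standard basis vector, although $f_i$ is wide.

Thus the nonzero functionals $c\mapsto c_i$ fall into proportionality classes of size at least two. They span the dual of $\mathcal C$, which proves the claim. Together with $\dim\mathcal C\ge r-e$, it gives $r\le2e$.

Let $\widetilde B$ be the image of $B$ under the map that sets all wide coordinates to zero. The $q$ basis coordinates survive, so $\dim\widetilde B=q$. Every surviving coordinate is a multiple of a single basis coordinate, so the dual basis of $B$ maps to vectors with disjoint supports. Finally, the map fixes the common kernel of $f_1,\dots,f_r$, which has codimension $r\le2e$ in $B$. ∎
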